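# A sharp dimension threshold for the fully Bayesian horseshoe in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction theorem of Wei and Ghosal for the horseshoe prior in logistic regression fixes the global scale at a very small value. In practice the scale often has a standard half-Cauchy prior. We determine how far the theory extends to this default, for $p\ge n$ independent standard Gaussian covariates. Suppose the true vector has bounded norm and a bounded number of non-zero entries, and that $(\log p)/\sqrt n$ has a finite limit. If the limit is below an explicit constant, about $0.5214$, the posterior contracts uniformly at the rate $\sqrt{(\log p)/n}$. If it is above, and the true norm is $o(n^{-1/12})$, the posterior merges with the prior conditioned on separating the data. The global scale then keeps its prior law, and the norm of the coefficient vector diverges. We find the exact boundary in dimension and signal strength jointly. When the true vector is zero, a point-mass prior with a Gaussian slab and a Beta$(1/2,1/2)$ weight fails much earlier, at the sharp threshold $p\sim n^2/(\pi^2\log n)$.

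*Keywords:* Contraction rate; Horseshoe prior; Logistic regression; Phase transition; Separation

## 1. Introduction

In high-dimensional regression the number of relevant predictors is rarely known. The Bayesian remedy is to put a prior on the parameter that controls sparsity. Common defaults are a half-Cauchy prior on the global scale of the horseshoe (Carvalho et al., 2010) and a beta prior on the inclusion probability of a point-mass prior (Scott and Berger, 2010). For Gaussian responses the remedy has strong support. Van der Pas et al. (2017) proved adaptive contraction of the hierarchical horseshoe for normal means. Wakayama (2026) obtained the sharp minimax risk under the standard half-Cauchy prior in orthogonal linear regression.

For binary responses, the theory relies on priors whose shrinkage is tied to the dimension $p$. Point-mass priors are treated by Atchadé (2017), Jeong and Ghosal (2021), Lee et al. (2024) and Li and Lu (2026). Wei and Ghosal (2020) treated continuous shrinkage priors under a sparse eigenvalue condition. Their Theorem 3.3 gives the rate $\sqrt{(s\log p)/n}$ at sparsity $s$ for a horseshoe with a deterministic scale below $p^{-2-\mu}/\sqrt n$, where $\mu>0$. Their simulations, which have Gaussian covariates, use a half-Cauchy scale instead, and a point-mass benchmark with a Beta$(1/2,1/2)$ weight. We ask whether the theorem can be extended to the priors that were simulated.

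There are reasons for doubt. Piironen and Vehtari (2017) argued from prior calculations and experiments that the half-Cauchy default is poor when the scale is weakly identified. Womack and Taylor-Rodriguez (2026) criticized beta-binomial priors for penalizing model size too little. Ghosh et al. (2018) and Karakuş and Eyüpoğlu (2026) characterized posterior moments and tails for a given separated data set. To our knowledge, neither contraction nor inconsistency has been proved for the half-Cauchy horseshoe in this model.

We prove both for independent Gaussian covariates. At fixed sparsity and $\log p=O(\sqrt n)$, the two results meet at an explicit boundary. Separability alone does not decide the outcome, since the data are almost surely separable on both sides of the boundary. Nor is the failure caused by a lack of information, since a horseshoe with a small fixed scale contracts on both sides.

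The proofs borrow several ideas. The equation for our constant comes from the limit law of Darling (1952) for the ratio of a heavy-tailed sum to its largest term. We count separating vectors by soft covering (Wyner, 1975; Han and Verdú, 1993), applied one coordinate at a time in the spirit of successive decoding (Joseph and Barron, 2014). We also use the proportionality of coefficients under a wrong link (Li and Duan, 1989), and tests and second moments familiar from signal detection (Ingster et al., 2010).

Section 2 states the main theorem. Section 3 treats the fixed-scale horseshoe and the point-mass prior, Section 4 evaluates the thresholds, and Section 5 concludes. The Appendix proves the main theorem.

## 2. Contraction and its failure in logistic regression

Throughout, $n\to\infty$ and $p\ge n$. Parameters may depend on $n$ unless they are called fixed. The constants $c,C>0$ may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. "With high probability" means with probability tending to one.

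Let $F(y)=e^y/(1+e^y)$. We observe independent pairs with
$$X_i\sim \mathrm N_p(0,I),\qquad \mathrm P(Z_i=1\mid X_i)=F(X_i^T\beta_*),\qquad i=1,\dots,n. \tag{1}$$
Assume $\|\beta_*\|_0\le s$ with $s\ge1$, and $t=\|\beta_*\|\le B$ with $B$ fixed. Put $\epsilon_n=\sqrt{(s\log p)/n}$. With $x_i=(2Z_i-1)X_i$, the likelihood and the cone of separating vectors are
$$q(\beta)=\prod_{i=1}^nF(x_i^T\beta),\qquad \mathcal C=\{\beta:x_i^T\beta>0\text{ for all }i\}.$$
The prior $\Pi$ is
$$\beta=\alpha\xi,\qquad \xi_j\mid\lambda_j\sim \mathrm N(0,\lambda_j^2)\text{ independently},\qquad \alpha,\lambda_1,\dots,\lambda_p\overset{\rm iid}\sim \mathrm C^+(0,1). \tag{2}$$

Define $\theta_*\approx0.8540$ by
$$\int_0^1\frac{e^{\theta_*y^2}-1}{y^2}\,dy=1, \tag{3}$$
and set
$$\rho_n=\frac{\theta_*}{\pi}\,\frac n{\log^2p}+\kappa\,\frac{n\|\beta_*\|^6}{\log p},\qquad \kappa=\frac{(4-\pi)^2}{3072}. \tag{4}$$

**Theorem 2.1.** *Consider the model (1) with the prior (2).*

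*(a) Suppose that $\liminf\rho_n>1$, $s\log^2p=O(n)$, and $s\le p^\gamma$ for a fixed $\gamma<1$. Then, for every $M_n\to\infty$,*
$$\Pi(\|\beta-\beta_*\|>M_n\epsilon_n\mid Z,X)\to0\quad\text{in probability.}\tag{5}$$

*(b) Suppose that $\limsup\rho_n<1$, $s$ is fixed, and $\log p=o(n/\log^3n)$. Then, as laws of $(\alpha,\xi)$,*
$$\big\|\Pi(\cdot\mid Z,X)-\Pi(\cdot\mid\beta\in\mathcal C)\big\|_{\rm TV}\to0\quad\text{in probability.}$$
*Moreover, in probability, the posterior of $\alpha$ converges to $\mathrm C^+(0,1)$ in total variation and $\Pi(\|\beta\|\ge p/n^2\mid Z,X)\to1$.*

The proof is in the Appendix. Since $\beta_*$ may be any sequence, we obtain a threshold for uniform contraction.

**Corollary 2.2.** *Fix $s$ and $B$, and let $(\log p)/\sqrt n\to\ell<\infty$. If $\ell<\sqrt{\theta_*/\pi}\approx0.5214$, then (5) holds uniformly over $\|\beta_*\|_0\le s$, $\|\beta_*\|\le B$. If $\ell>\sqrt{\theta_*/\pi}$, the conclusions of Theorem 2.1(b) hold for all such $\beta_*$ with $\|\beta_*\|=o(n^{-1/12})$.*

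In the second case $\epsilon_n\asymp n^{-1/4}$, so the failure includes signals far above the level needed for estimation. It does not include a fixed non-zero $\beta_*$, for which $\rho_n\to\infty$.

The following heuristic explains (4). Sparse fits need $\alpha$ to be roughly $1/p$, which has prior probability roughly $1/p$. Their competitors are very long vectors whose length is shared among at least $R=n/(\pi\log p)$ coordinates. Averaged over the positions of those coordinates, such vectors act like independent Gaussian noise added to the linear predictor. The horseshoe gives them probability about $e^{-\theta_*R}$. The noise turns the logistic link into a probit link, at a further cost of $e^{-\kappa nt^6}$ in likelihood. The product of these two factors is $p^{-\rho_n}$, to be compared with $1/p$.

## 3. Comparison with other priors

The proofs in this section use tools from the Appendix.

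### 3.1. Horseshoe prior with a fixed scale

The next statement is a Gaussian-design analogue of Theorem 3.3 of Wei and Ghosal (2020). It shows that the hyperprior causes the failure in Theorem 2.1(b).

**Proposition 3.1.** *In (2), set $\alpha=p^{-\nu}$ for a fixed $\nu\ge2$. If $s\log p=o(n)$, then (5) holds in the model (1).*

**Proof.** We use the notation of Section A.4 and may assume $M_n\epsilon_n\to0$. With prior probability at least $1/2$, $v\le C/n$. For such vectors, $\mathrm E|\log q(\beta)-\ell_0(\beta_S)|\le C$. Jensen's inequality and Lemma A.5(iv) therefore give $\int q\,d\Pi\ge p^{-Cs}q(\beta_*)$ with high probability.

Apply Lemma A.6 with $R=cM_n^2s$ for $v\ge M_n\epsilon_n$ and $R=0$ otherwise. Flat vectors with $v\ge M_n\epsilon_n$ have $N\le p^{-1/2}$, so by Lemma A.2 their prior mass is at most $p^{-Ls/2}$. Since $\mathrm E\{q(\beta)/q(\beta_*)\}=1$, they too are negligible for large $L$. The posterior thus concentrates on $\{v<M_n\epsilon_n,\ b\in\mathcal B\}$, where (A6) applies. ∎

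### 3.2. Point-mass prior

Fix $\sigma>0$ and consider
$$\beta_j\mid w\overset{\rm iid}\sim(1-w)\delta_0+w\,\mathrm N(0,\sigma^2),\qquad w\sim\mathrm{Beta}(1/2,1/2). \tag{6}$$
This is the benchmark of Wei and Ghosal (2020), read with a common weight for all coordinates.

**Theorem 3.2.** *Consider (1) with $\beta_*=0$ and the prior (6). Put $\rho_n'=2n^2/(\pi^2p\log p)$.*

*(a) If $\liminf\rho_n'>1$, then $\Pi(\beta=0\mid Z,X)\to1$ in probability.*

*(b) If $0<\delta<1-\limsup\rho'_n$, then $\Pi(\|\beta\|_0>p^\delta,\ \|\beta\|^2>p^\delta\mid Z,X)\to1$ in probability.*

The boundary $\rho_n'=1$ corresponds to $p\sim n^2/(\pi^2\log n)$.

**Proof.** Put $\varsigma=\sqrt{2/\pi}$, $Q=n^2/(\pi^2p)$, $u=\beta/\|\beta\|$ and $g=n^{-1/2}\sum_ix_i$. Under the truth, $g\sim\mathrm N_p(0,I)$ and the likelihood ratio is $2^nq(\beta)$. The prior probability of model size $j$ is of order $\{(j+1)(p-j+1)\}^{-1/2}$.

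Under $\mathrm P_\beta$, the vector $g$ has mean $\sqrt n\,m(\|\beta\|)u$, where $m(r)=\mathrm E\{G\tanh(rG/2)\}$. We have $c\min(r,1)\le m(r)\le\varsigma$ and $m(r)=\varsigma-O(r^{-2})$. By (A2), $g$ is 1-sub-Gaussian, and its component orthogonal to $u$ is standard normal.

(a) For a small fixed $\eta>0$, let
$$\mathcal E=\{\|g\|_\infty\le\sqrt{2\log p},\ \ \|g\|^2\le p-1+\eta\varsigma^2n\}.$$
This event has high probability, because $p=o(n^2)$. We divide the non-zero vectors into three groups.

- Suppose $\|\beta\|$ exceeds a large constant. Then $(u^Tg)^2\ge(1-\eta)\varsigma^2n$ except with $\mathrm P_\beta$-probability $e^{-cn}$. The bound $\mathrm P(\chi_d^2\le d-y)\le e^{-y^2/(4d)}$ gives $\mathrm P_\beta(\mathcal E)\le e^{-cn}+e^{-(1-2\eta)^2Q}=o(p^{-1/2})$.
- Suppose $\|\beta\|$ is below that constant and $\|\beta\|_\infty\ge n^{-1/4}$. Then $\|\mathrm E_\beta g\|_\infty\ge cn^{1/4}$, so $\mathrm P_\beta(\mathcal E)\le e^{-c\sqrt n}$.
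- The remaining non-zero vectors have prior mass at most $Cp^{-1/2}\sum_{j\ge1}(Cn^{-1/4})^j$.

Hence $\mathrm E\{1_{\mathcal E}\int_{\beta\ne0}2^nq\,d\Pi\}=o(p^{-1/2})$, whereas $\Pi(\beta=0)\asymp p^{-1/2}$.

(b) Now $p\ge cn^2/\log n$ and $Q=O(\log n)$. Let $\Pi_1$ be the prior conditioned on $\{\|\beta\|^2\ge cp,\ \|\beta\|_\infty^2\le C\log p\}$, whose probability is bounded away from zero. Put
$$\tau=\varsigma^2n/p,\qquad Y=e^{-\tau\|g\|^2/2}\int2^nq\,d\Pi_1,$$
so that $p\tau^2=\tau n\varsigma^2=4Q$. Integrating the component of $g$ orthogonal to $u$ and applying Jensen's inequality along $u$,
$$\mathrm EY\ge(1+\tau)^{-p/2}e^{-\tau(n\varsigma^2+1)/2}=e^{-p\tau/2-Q+o(1)}.$$

For the second moment, take independent $\beta,\tilde\beta\sim\Pi_1$. Put $\varrho=u^T\tilde u$, $V_i=x_i^Tu$ and $\tilde V_i=x_i^T\tilde u$. Let $P$ be the projection onto the span of $u,\tilde u$. With $z=\sqrt n\varsigma(u+\tilde u)$,
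$$\|Pg\|^2\ge2z^Tg-\|z\|^2=2\varsigma\sum_i(V_i+\tilde V_i)-2n\varsigma^2(1+\varrho).$$
Since $2F(y)=1+\tanh(y/2)$, expanding the odd function $\tanh$ in Hermite polynomials gives
$$\mathrm E\big\{4F(x_i^T\beta)F(x_i^T\tilde\beta)e^{-2\tau\varsigma(V_i+\tilde V_i)}\big\}\le1+\varsigma^2\varrho-4\tau\varsigma^2(1+\varrho)+|\varrho|^3+O(\tau^2+p^{-1}).$$
The component $g-Pg$ contributes the factor $(1+2\tau)^{-(p-2)/2}$. Therefore
$$\mathrm EY^2\le e^{-p\tau-4Q+o(1)}\,\mathrm E\exp\{n\varsigma^2(1-2\tau)\varrho+n|\varrho|^3\}.$$
Given the absolute values of the coordinates, $\varrho$ is a Rademacher sum with variance at most $C(\log p)/p$. So $\mathrm P(|\varrho|>n^{-2/5})\le e^{-3n}$, and the cubic term may be dropped. By (A3), the remaining expectation is at most $e^{2Q+o(1)}$.

It follows that $Y/\mathrm EY\to1$ in probability. As $\tau(\|g\|^2-p)=O_P(\sqrt Q)$, we obtain $\int2^nq\,d\Pi\ge p^{-\rho_n'/2-o_P(1)}$. The complement of the event in (b) has prior mass $O(p^{(\delta-1)/2})$. Markov's inequality completes the proof. ∎

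## 4. Numerical size of the thresholds

The table solves $\rho_n=1$ and $\rho_n'=1$ for $p$ at $\beta_*=0$. These are values of asymptotic formulas and not simulation results. Lower-order terms may shift them considerably.

| $n$ | 100 | 200 | 500 | 1000 |
|---|---|---|---|---|
| Horseshoe (2) | 180 | 1,600 | $1.2\times10^5$ | $1.4\times10^7$ |
| Point mass (6) | 350 | 1,150 | 5,800 | 20,400 |

The horseshoe threshold grows faster than any power of $n$, but it is modest at sample sizes of one or two hundred. The experiments of Wei and Ghosal (2020) have $n\ge200$, $p\le500$ and a strong signal, so our results do not conflict with their tables.

## 5. Conclusion

For independent Gaussian covariates and fixed sparsity, uniform contraction extends to the half-Cauchy horseshoe up to $\log p\approx0.5214\sqrt n$. On crossing this point, the worst-case posterior error jumps from order $n^{-1/4}$ to at least $p/n^2$. At the null, the horseshoe nevertheless tolerates asymptotically far more covariates than the point-mass prior (6). We have not treated correlated designs, the window $\rho_n\to1$, or contraction under (2) when $s\log^2p/n\to\infty$.

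## Appendix. Proof of Theorem 2.1

### A.1. Preliminaries

The density of $|\xi_j|$ is $\varpi(y)=(2/\pi)\mathrm E\{|G|/(G^2+y^2)\}$. Thus $\varpi$ decreases, while $y^2\varpi(y)$ increases to $A=(2/\pi)^{3/2}$. Also $\mathrm P(|\xi_j|\le y)\le C\sqrt y$. Let $S$ be the support of $\beta_*$ and $h_a$ the density of $a\xi_S$. The two monotonicity properties give
$$h_a\le(a/a'\vee a'/a)^s\,h_{a'}. \tag{A1}$$

We use the inequality of Brascamp and Lieb (1976): under a law whose density with respect to the standard Gaussian is log-concave,
$$\mathrm{Var}\,f\le\mathrm E\|\nabla f\|^2. \tag{A2}$$
Applied to exponential tilts, it shows that the law is 1-sub-Gaussian about its mean.

If $O$ is a uniform signed permutation of $\mathbb R^d$, then
$$\mathrm Ee^{y^TOz}\le\exp\Big\{\frac{\|y\|^2\|z\|^2}{2d}\,e^{\|y\|_\infty\|z\|_\infty}\Big\}. \tag{A3}$$
To see this, average over the signs, use $\cosh r\le1+r^2e^{|r|}/2$, and expand the product. Then apply Maclaurin's inequality, $\mathrm E\prod_{j\in J}z_{\sigma(j)}^2\le(\|z\|^2/d)^{|J|}$ for a uniform permutation $\sigma$.

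### A.2. Flat vectors under the horseshoe

In this section and the next, $\xi$ has $p'\in[p/2,p]$ coordinates. Order them as $\xi_{(1)},\xi_{(2)},\dots$ by decreasing absolute value, and put $r_l^2=\sum_{j\ge l}\xi_{(j)}^2$. Let $\mathcal G(R)$ be the set of $\xi$ such that, for some $m\le n^7$,
$$\xi_{(l)}^2\le r_l^2/R\quad(l\le m),\qquad r_{m+1}\le n^{-2}r_1,\qquad p/n\le r_1\le pn.$$

**Lemma A.1.** *If $R\to\infty$, $R\le n$ and $p\ge n^8$, then $\Pi\{\mathcal G(R)\}\ge e^{-(\theta_*+o(1))R}$.*

**Proof.** Put $J(y)=\int_0^ye^{\theta_*z^2}dz$. We first show that
$$J(y)\ge J(1)y^2\qquad(0\le y\le1). \tag{A4}$$
Equation (3) implies $\theta_*<1$ and, after integration by parts, $2\theta_*J(1)=e^{\theta_*}$. The derivative of $J(y)-J(1)y^2$ is therefore convex, positive at $0$ and negative at $1$, so it changes sign once. Since the function vanishes at both endpoints, (A4) follows.

Fix $\delta\in(0,1)$. Put $\mu=(1+\delta)^3R/J(1)$, $T=Ap'/\mu$ and $y_j=|\xi_j|/T$. The density of $y_j$ is at most $\mu/(p'y^2)$, with asymptotic equality uniformly for $y\ge n^{-6}$. Tilt each coordinate by $e^{\theta_*y^2}1\{y\le1\}$. By (3), the normalizing constant is $1+o(\mu/p')$.

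Let $V(y)=\sum_jy_j^21\{y_j\le y\}$. Under the tilted law, uniformly for $n^{-5}/2\le y\le1$, it has mean $(1+o(1))\mu J(y)$ and variance at most $y^2$ times its mean. Apply Chebyshev's inequality at all points $(1+\delta)^{-l}$ in this range. With probability $1-O(1/\mu)$, each of these values of $V(y)$ is within a factor $1+\delta$ of $\mu J(y)$. Monotonicity and (A4) then give
$$V(y)\ge Ry^2\quad(n^{-5}\le y\le1),\qquad V(n^{-5})\le Cn^{-5}V(1),\qquad V(1)\le(1+\delta)^4R.$$
The count $m=\#\{j:y_j>n^{-5}\}$ has mean $O(n^6)$, and $r_1\asymp p/\sqrt R$. So with high tilted probability these bounds hold and $\xi\in\mathcal G(R)$. Undoing the tilt costs at most the factor $\exp\{-\theta_*(1+\delta)^4R-o(R)\}$. Let $\delta\to0$. ∎

Call $\xi$ *$(R,d)$-flat* if $\sum_j(\sqrt R\,|\xi_j|/\|\xi\|-1)_+^2\le d$. Put $N=p/(\sqrt R\,\|\xi\|)$.

**Lemma A.2.** *If $1\le d=o(R)$ and $R=o(p)$, then*
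$$\mathrm E\big[(N\vee N^{-1})^d\,1\{\xi\text{ is }(R,d)\text{-flat}\}\big]\le e^{-(\theta_*-o(1))R}.$$

**Proof.** Fix $0<\theta<\theta_*$ and a small $\delta>0$. Partition into the cells
$$(1+\delta)^{-2}T<\|\xi\|/\sqrt R\le(1+\delta)^{-1}T,\qquad T\in(1+\delta)^{\mathbb Z}.$$
With $y=p/(RT)$, we have $N\vee N^{-1}\le4(y\vee y^{-1})$ on a cell. Put $H=\#\{j:|\xi_j|>T\}$ and $V=\sum_j(\xi_j/T)^21\{|\xi_j|\le T\}$.

For a flat vector in the cell, $H\le d/\delta^2$. These $H$ coordinates carry at most a fraction $(1+1/\delta)^2d/R$ of $\|\xi\|^2$. Hence $V\ge(1+\delta)^{-5}R\ge R/2$. Consider three ranges, with $y_0$ a small constant and $T_1$ a large one.

If $y\le y_0$, then $\mathrm EV\le AyR$, and Chernoff's bound gives probability at most $(2eAy)^{R/2}$. These cells contribute at most $e^{-R}$ in total.

If $y>y_0$ and $T\ge T_1$, then (3) gives, for a large fixed $\lambda$,
$$\log\mathrm Ee^{\theta V-\lambda H}\le\frac{Ap'}T\int_0^1\frac{e^{\theta z^2}-1}{z^2}dz-p'(1-e^{-\lambda})\mathrm P(|\xi_1|>T)\le-cyR.$$
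The probability is at most $\exp\{-\theta(1+\delta)^{-5}R+\lambda d/\delta^2-cyR\}$. As $d=o(R)$, the factor $e^{-cyR}$ absorbs the weight and the sum over cells.

If $T<T_1$, then $y>p/(RT_1)\to\infty$, and at least half of the coordinates satisfy $\xi_j^2\le4T_1/y$. This has probability at most $(C/y)^{p/16}$, so these cells also contribute at most $e^{-R}$.

Let $\delta\to0$ and $\theta\to\theta_*$. ∎

### A.3. Counting separating vectors

**Lemma A.3.** *Fix $\delta\in(0,1)$. Let $c\sqrt n\le\log p=o(n)$ and $R=n/\{(1-\delta)\pi\log p\}$. Take deterministic $\xi\in\mathcal G(R)$ and $\eta\in\mathbb R^n$ with $\|\eta\|_\infty\to0$, and independent $y_1,\dots,y_n\sim\mathrm N_{p'}(0,I)$. Let $Y$ be the fraction of coordinate permutations $u$ of $\xi/\|\xi\|$ for which $\eta_i+y_i^Tu>0$ for all $i$. Then*
$$\mathrm E\Big|\frac Y{\prod_i\Phi(\eta_i)}-1\Big|\to0.$$

**Proof.** Rescale so that $r_1=1$. Place the ordered entries at distinct positions $j_1,j_2,\dots$, and put
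$$z_{il}=\frac{\eta_i+\sum_{h\le l}\xi_{(h)}y_{ij_h}}{r_{l+1}},\qquad w_l=\prod_i\frac{\Phi(z_{il})}{\Phi(\eta_i)}.$$
Let $\bar w_l$ be the average of $w_l$ over the positions, so that $\bar w_0=1$. We bound the increments of this sequence.

Fix $l\le m$ and the first $l-1$ positions. Write $z_i=z_{i,l-1}$ and $\varepsilon=\xi_{(l)}^2/r_l^2\le1/R$. There are at least $p/3$ choices of $j_l$. Given the columns already used, the corresponding ratios $\Lambda=w_l/w_{l-1}$ are independent with mean one. Each is distributed as $\prod_ie_i(G_i)$, with independent standard normal $G_i$ and
$$e_i(y)=\Phi\Big(\frac{z_i+\sqrt\varepsilon\,y}{\sqrt{1-\varepsilon}}\Big)\Big/\Phi(z_i).$$

The function $\Upsilon_i(r)=\log\mathrm Ee_i(G)^r$ vanishes at $0$ and $1$. Its second derivative is the variance of $\log e_i$ under the law tilted by $e_i^r$. The inverse Mills ratio $\psi=\phi/\Phi$ is decreasing and 1-Lipschitz, and $\psi(z)\ge\max(-z,0)$. For $r\ge0$ the tilt is log-concave and increasing, so it can only lower the mean of a decreasing function. Thus (A2) gives
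$$\Upsilon_i''(r)\le\frac\varepsilon{1-\varepsilon}\,\mathrm E\,\psi\Big(\frac{z_i+\sqrt\varepsilon G}{\sqrt{1-\varepsilon}}\Big)^2\le\frac{\varepsilon\{\psi(z_i)+\sqrt\varepsilon\}^2}{(1-\varepsilon)^2}.$$
Take $\lambda=\delta/8$ and use $\Upsilon_i(1+\lambda)\le\frac12\lambda(1+\lambda)\sup_{r\ge0}\Upsilon_i''(r)$. On the event
$$n^{-1}\sum_i\psi(z_i)^2\le(1+\delta/4)\,2/\pi, \tag{A5}$$
the conditional mean of $\Lambda^{1+\lambda}$ is then at most $p^{\lambda(1-\delta/2)}$. Truncating at $p^{1-\delta/4}$ shows that the average of the ratios is within $2p^{-\lambda\delta/4}+2p^{-\delta/8}$ of one in conditional $L^1$.

We next check (A5) under the law weighted by $w_{l-1}$. Under it the $\psi(z_i)^2$ are independent. They have uniformly bounded exponential moments, because $\Phi(z)e^{\psi(z)^2/4}$ is bounded. Their means are $\mathrm E\chi(z_i)/\Phi(\eta_i)$, where $\chi=\phi^2/\Phi$ and, in this expectation, $z_i=(\eta_i+\sqrt{1-r_l^2}\,G)/r_l$.

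Enclosing a square in a disc gives $4\Phi(z)\Phi(-z)=1-\mathrm P(|G|\le|z|)^2\ge e^{-z^2}$. Hence $\chi(z)+\chi(-z)\le2/\pi$, and $\mathrm E\chi(z_i)\le1/\pi$ when $\eta_i=0$. The derivative of $\mathrm E\chi(z_i)$ in $\eta_i$ is bounded by
$$\min\big\{\|\chi'\|_\infty/r_l,\ \|\chi\|_\infty/(1-r_l^2)^{1/2}\big\}\le C.$$
So the means are at most $2/\pi+o(1)$. By Bernstein's inequality, (A5) fails with weighted probability at most $e^{-cn}$. Summing the increments,
$$\mathrm E|\bar w_m-1|\le Cn^7(p^{-c}+e^{-cn})\to0.$$

Finally, fix a permutation. Given its first $m$ columns, the indicator in the definition of $Y$ is Bernoulli with mean $P=\prod_i\Phi(z_{im})$. Its mean absolute deviation is at most $2P\sum_i\Phi(-z_{im})$. The density of $z_{im}$ is at most $Cr_{m+1}$, so $\mathrm E\{\Phi(z_{im})\Phi(-z_{im})\}\le Cr_{m+1}$. Hence $\mathrm E|Y/\prod_i\Phi(\eta_i)-\bar w_m|\le Cnr_{m+1}\to0$. ∎

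### A.4. Averaging over the irrelevant covariates

Let $\Gamma$ have distribution function $F$ and be independent of $G$. For $\omega\in[0,1]$, let $H_\omega$ be the distribution function of $(1-\omega)\Gamma+\sqrt\omega\,G$, and put $\Psi_\omega=\log H_\omega$. With $v=\sqrt\omega/(1-\omega)$,
$$F_v(y):=\mathrm EF(y+vG)=H_\omega((1-\omega)y),\qquad \omega\asymp\min(v^2,1).$$
Let $W$ have density $2\phi(w)F(tw)$. For $t>0$ this is the law of $x_i^T\beta_*/t$.

**Lemma A.4.** *The function $\Psi_\omega(y)$ is smooth on $[0,1]\times\mathbb R$, with polynomially bounded derivatives, $\Psi_\omega'>0$ and $-C\le\Psi_\omega''<0$. There is a smooth positive function $k=k(\omega,t)$ on $[0,1]\times[0,B]$ with $k(0,t)=1$ and $\mathrm E\{W\Psi_\omega'(ktW)\}=0$. For $f(y)=\Psi_\omega(ky)-\Psi_0(y)$ and $K(\omega,t)=-\mathrm Ef(tW)$:*

*(i) $|f''(y)|\le C\omega\min(1,t+|y|)$, and $|\partial_\omega^jf(tw)|\le Ct^3(1+|w|)^C$ for $j\le2$;*

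*(ii) $0\le K\le C\omega^2t^6$, and $K\ge c(t_0)\omega^2$ for $t\ge t_0>0$;*

*(iii) $K=(\kappa+o(1))t^6$ as $(\omega,t)\to(1,0)$.*

**Proof.** For $\omega\le1/2$, use $\partial F_v/\partial(v^2)=F_v''/2$ and $|F_v^{(j)}|\le C_jF_v$. They show that all derivatives of $\log F_v(y)$ in $(v^2,y)$ of positive order are bounded.

For $\omega\ge1/2$, write $H_\omega(y)=\mathrm E\Phi(z)$ with $z=\{y+(1-\omega)\Gamma\}/\sqrt\omega$, and use $|\Phi^{(j)}(z)|\le C_j(1+|z|)^j\Phi(z)$. The weight $\Phi(z)/H_\omega(y)$ is at most $e^{C(1+y^2)}$, and $\Gamma$ has exponential tails. So the weighted moments of $\Gamma$ grow polynomially in $y$, and so do the derivatives of $\Psi$. In this range $\Psi_\omega''\ge-1/\omega$, as for any Gaussian convolution.

For every $\omega$, the density $h$ of $H_\omega$ is positive, analytic and log-concave. Hence $h(y)=\int_{-\infty}^y(\log h)'h>(\log h)'(y)H_\omega(y)$, which says that $\Psi_\omega''<0$.

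Gaussian integration by parts and division by $t$ turn the equation for $k$ into
$$\mathrm E\{k\Psi_\omega''(ktG)F(tG)+\Psi_\omega'(ktG)F'(tG)\}=0,$$
which we use also at $t=0$. The left side is smooth and even in $t$. It is positive at $k=0$, negative for large $k$, and has $k$-derivative $\mathrm E\{G^2\Psi''_\omega(ktG)F(tG)\}<0$. The implicit function theorem gives a smooth solution, even in $t$, with $k(0,t)=1$ and $k(\omega,0)H_\omega'(0)=1/4$.

Consequently $f\equiv0$ at $\omega=0$, and $f(0)=f'(0)=f''(0)=0$ at $t=0$. Taylor's formula gives (i), apart from the global bound $|f''|\le C\omega$. That bound follows from the estimates above, since $k/(1-\omega)=1+O(\omega)$ for $\omega\le1/2$ and $yF''(y)$ is bounded.

Since $\mathrm Ee^{f(tW)}=1$, we have $K=\mathrm E(e^f-1-f)$. The law of $W$ and its tilt by $e^f$ both have density at most $2\phi$. So (i) gives the upper bound in (ii).

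For the lower bound, Pinsker's inequality gives $K\ge2\mathrm E\{H_\omega(ktG)-F(tG)\}^2$. The function $\{H_\omega(ky)-F(y)\}/\omega$ extends continuously to $\omega=0$, where it is $F''(y)/2$ plus a multiple of $yF'(y)$. This is not identically zero, because $F''/F'=-\tanh(y/2)$ is not linear. For $\omega>0$ it is not identically zero, because the logistic characteristic function does not have Gaussian decay. Compactness proves (ii).

For (iii), write $f(tw)=t^3(a_1w+a_3w^3)+O\{t^4(1+|w|)^C\}$, with $a_1,a_3$ continuous in $\omega$. Uniformly in $\omega$,
$$K=\tfrac12t^6\{(a_1+3a_3)^2+6a_3^2\}+O(t^7).$$
By concavity, $k$ minimizes $-\mathrm E\Psi_\omega(ktW)$. Adding a multiple of $t^2$ to $k$ changes $a_1$ freely and leaves $a_3$ unchanged. So $a_1=-3a_3$. At $\omega=1$,
$$\Phi(\sqrt{\pi/8}\,y)-F(y)=(4-\pi)y^3/192+O(y^5).$$
Thus $a_3=(4-\pi)/96$ and $3a_3^2=\kappa$. ∎

Write $\xi'=\xi_{S^c}$ and $\beta'=\alpha\xi'$. From now on $v=\|\beta'\|$, which determines $\omega$, and $b=(1-\omega)\beta_S/k$. Let $\mathcal F$ be generated by $Z$ and the columns of $X$ in $S$. Given $\mathcal F$, the $x_{ij}$ with $j\notin S$ are independent standard normal. Therefore
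$$\mathrm E\{q(\beta)\mid\mathcal F\}=e^{\ell_\omega(b)},\qquad \ell_\omega(b)=\sum_i\Psi_\omega(k\,x_{iS}^Tb).$$
Given $(\alpha,\xi')$, the prior density of $b$ is $h_a$ with $a=\sqrt\omega/(k\|\xi'\|)$.

We identify $\beta_*$ with its restriction to $S$. For a large fixed $L$, put
$$\mathcal B=\{b:\|b-\beta_*\|\le L\epsilon_n\},\qquad I(a)=\int h_a(b)e^{\ell_0(b)}db,\qquad \bar\psi_\omega(b)=\frac1n\sum_i\Psi_\omega'(k\,x_{iS}^Tb).$$
If $S$ is empty, integrals over $b$ are evaluations at a single point. Since $\beta_S=(1+O(v^2))b$ for small $v$, whenever $M_n\to\infty$ and $M_n\epsilon_n\to0$ we eventually have
$$b\in\mathcal B,\ v\le M_n\epsilon_n\quad\Longrightarrow\quad\|\beta-\beta_*\|\le2M_n\epsilon_n. \tag{A6}$$

**Lemma A.5.** *Let $\epsilon_n\to0$. With high probability, uniformly in $\omega\in[0,1]$, and with $c$ independent of $L$:*

*(i) $\ell_\omega(b)\le\ell_\omega(\beta_*)+O_P(s)$ for all $b$, and $\ell_\omega(b)\le\ell_\omega(\beta_*)-cL^2s\log p$ if $\|b-\beta_*\|\ge L\epsilon_n/2$;*

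*(ii) $\sup_{\mathcal B}|\ell_\omega-\ell_0+nK|\le\omega\{O_P(\sqrt n\,t^3)+O_P(s\log p)\}$, and the last term is $o_P(s\log p)$ if $t\to0$;*

*(iii) $\bar\psi_\omega\ge c$ on $\mathcal B$, and $\bar\psi_\omega\to\sqrt{2/\pi}$ uniformly on $\mathcal B$ if $(\omega,t)\to(1,0)$;*

*(iv) $I(a)\ge(ca/\sqrt n)^se^{\ell_0(\beta_*)-O_P(s)}$ for $a\le1$, and $\mathcal B$ carries at least half of $I(a)$ for $p^{-2}\le a\le1$.*

**Proof.** The singular values of an $m\times d$ standard Gaussian matrix with $m\ge d$ lie within $\sqrt d+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). So the singular values of $X_S$ are $(1+o_P(1))\sqrt n$. By a union bound, for each small fixed $\delta$, with high probability every submatrix with at most $\delta n$ rows has squared norm at most $Cn\delta\log(1/\delta)$.

For $\|b\|\le B+1$, all but $\delta n$ of the $|x_{iS}^Tb|$ are bounded by a constant. Hence $cnI\preceq-\nabla^2\ell_\omega(b)\preceq CnI$ and $\bar\psi_\omega(b)\ge c$ there. The limit in (iii) follows because $\Psi_\omega'$ is Lipschitz and $\Psi_1'(0)=\sqrt{2/\pi}$.

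By the choice of $k$, $\nabla\ell_\omega(\beta_*)$ has mean zero for every $\omega$. A smooth function $D$ with $D(0)=0$ satisfies $\|D(\omega)\|\le\omega\int_0^1(\|D'\|+\|D''\|)$. Second moments and Lemma A.4 therefore give, uniformly in $\omega$,
$$\|\nabla(\ell_\omega-\ell_0)(\beta_*)\|\le\omega\,O_P(\sqrt{ns}),\qquad |(\ell_\omega-\ell_0)(\beta_*)+nK|\le\omega\,O_P(\sqrt n\,t^3).$$
Also $\|\nabla\ell_0(\beta_*)\|=O_P(\sqrt{ns})$. Concavity now gives (i).

For (ii), expand $\ell_\omega-\ell_0$ about $\beta_*$. The linear term is $\omega\,O_P(s\sqrt{\log p})$. By Lemma A.4(i), the remainder is at most $C\omega nL^2\epsilon_n^2$. If $t\to0$, then $|f''|\le C\delta\omega$ on the relevant segment for all but $\delta n$ indices. The bound on the remainder then gains the factor $C\delta\log(1/\delta)$, and $\delta$ is arbitrary.

For (iv), integrate over $\|b-\beta_*\|_\infty\le n^{-1/2}$, where $h_a\ge(ca)^s$ by (A1). The last assertion follows from (i). ∎

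**Lemma A.6.** *Let $\epsilon_n\to0$. Let $R=R(v)$ be deterministic and satisfy $2R\log p\le n\omega\inf_{\mathcal B}\bar\psi_\omega^2$ for all $v$, with high probability. For any prior on $\alpha$, with high probability, the integral of $q$ over*
$$\{b\notin\mathcal B\}\cup\{\xi'\text{ is not }(R,Ls)\text{-flat}\}$$
*is at most $p^{-Ls/2}e^{\ell_0(\beta_*)}$.*

**Proof.** Let $g=n^{-1/2}\sum_ix_{iS^c}$. The event $\mathcal E=\{\|g\|_\infty\le\sqrt{2\log p}\}$ has high probability. Given $\mathcal F$, weight the law of the data by $q(\beta)e^{-\ell_\omega(b)}$. The rows remain independent, and by (A2) $g$ is 1-sub-Gaussian. By Gaussian integration by parts, its mean is $\sqrt{n\omega}\,\bar\psi_\omega(b)\,\xi'/\|\xi'\|$.

If $b\in\mathcal B$ and $\xi'$ is not flat, the squared distance from this mean to the cube defining $\mathcal E$ is at least $2Ls\log p$. Hence $\mathrm E\{q(\beta)1_{\mathcal E}\mid\mathcal F\}\le p^{-Ls}e^{\ell_\omega(b)}$. Together with Lemma A.5(i), this bounds the conditional mean of $1_{\mathcal E}$ times the integral by
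$$p^{-Ls}e^{O_P(s)}\int e^{\ell_\omega(\beta_*)}d\Pi.$$
Since $\mathrm Ee^{\ell_\omega(\beta_*)-\ell_0(\beta_*)}=1$ for every $\omega$, the last integral is $O_P(e^{\ell_0(\beta_*)})$. ∎

### A.5. Proof of Theorem 2.1(a)

We may assume $M_n\epsilon_n\to0$. Passing to subsequences, we may also assume that either $t\to0$ or $t\ge t_0>0$. The hypotheses give
$$n\epsilon_n^4=O(s),\qquad \sqrt n+s\log p=O(n/\log p). \tag{A7}$$

*The denominator.* Put $a_0=\sqrt s\,\epsilon_n/p$. We claim that
$$\int q\,d\Pi\ge e^{-O_P(s)}a_0I(a_0). \tag{A8}$$
Let $c_1=(1-\gamma)/2$ and $\tau^2=c_1(\log p)/n$. Let $D$ be the integral of $q$ over
$$\mathcal D=\{a_0\le\alpha\le2a_0,\ \|\beta'\|_\infty\le\tau,\ v\le C\epsilon_n,\ b\in\mathcal B\}.$$
The first constraint has probability of order $a_0$. Given $\alpha$, the second has probability at least $(1-A\alpha/\tau)^p\ge e^{-Cs}$. Given both, $\mathrm Ev^2\le Cp\alpha\tau=O(\epsilon_n^2)$, so the third has probability at least $1/2$. On $\mathcal D$ we have $a\asymp a_0$. Also $\ell_\omega\ge\ell_0-O_P(s)$ there, by Lemmas A.4(ii) and A.5(ii) and (A7). Thus $\mathrm E(D\mid\mathcal F)\ge e^{-O_P(s)}a_0I(a_0)$.

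For a Gaussian pair $(V,\tilde V)$, the derivative of $\mathrm E\{F(V)F(\tilde V)\}$ in the covariance is $\mathrm E\{F'(V)F'(\tilde V)\}$. Since $0\le F'\le F$,
$$\frac{\mathrm E(D^2\mid\mathcal F)}{\mathrm E(D\mid\mathcal F)^2}\le\mathrm Ee^{n|\beta'^T\tilde\beta'|}.$$
Here the two vectors are independent draws from the law proportional to $1_{\mathcal D}e^{\ell_\omega(b)}d\Pi$. This law is invariant under signed permutations of $\beta'$. So (A3) gives $\mathrm E\cosh(n\beta'^T\tilde\beta')\le e^Q$, where $Q=Cs^2p^{c_1-1}\log^2p$.

If $s\le\log p$, then $Q\to0$, and Chebyshev's inequality proves (A8). If $s>\log p$, the Paley–Zygmund inequality gives $D\ge\mathrm E(D\mid\mathcal F)/2$ with conditional probability at least $e^{-Q}/8$. As a function of the Gaussian matrix $(x_{ij})_{j\notin S}$, $\log D$ is $C\sqrt{s\log p}$-Lipschitz. Gaussian concentration yields
$$\log D\ge\log\mathrm E(D\mid\mathcal F)-O_P\big(\sqrt{(1+Q)s\log p}\big).$$
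The error is $O_P(s)$ because $Q\log p=o(s)$. This proves (A8).

*The numerator.* Put $R=c\,n\min(v^2,1)/\log p$, with one exception: if $t\to0$ and $v>n$, put $R=(1-\delta)n/(\pi\log p)$ for a small fixed $\delta$. By Lemma A.5(iii), Lemma A.6 applies. By (A8) and Lemma A.5(iv), the set in that lemma has vanishing posterior mass when $L$ is large.

In view of (A6), it remains to treat the set where $v\ge M_n\epsilon_n$, $b\in\mathcal B$ and $\xi'$ is $(R,Ls)$-flat. We bound the conditional mean, given $\mathcal F$, of the integral of $q$ over this set. There $R/s\ge cM_n^2$ and $R=o(p)$. Lemma A.5(ii) and (A7) give
$$\ell_\omega(b)-\ell_0(b)\le\begin{cases}-nK(\omega,t)+o_P(R)&\text{if }t\to0,\\ -cn\omega^2+O_P(s)&\text{if }t\ge t_0.\end{cases}$$
In the second line we used Lemma A.4(ii) and completed the square in $\omega$.

With $N=p/(\sqrt R\,\|\xi'\|)$ we have $a/a_0\asymp NR/s$. By (A1),
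$$I(a)\le e^{o(R)}(N\vee N^{-1})^sI(a_0).$$
Given $\xi'$, the prior density of $v$ is at most $1/\|\xi'\|=(a_0/\epsilon_n)N\sqrt{R/s}$. Apply Lemma A.2 with $d=Ls\ge s+1$ at each $v\le n$. With high probability, this range contributes at most
$$a_0I(a_0)\int_{M_n\epsilon_n}^ne^{-R/2}\frac{dv}{\epsilon_n}\le a_0I(a_0)\big\{e^{-csM_n^2}+n^{3/2}e^{-cn/\log p}\big\}.$$
This is negligible against (A8), since $n/\log p$ dominates both $s$ and $\log n$.

For $v>n$, $R$ is constant and $\omega\to1$, so Lemma A.2 applies directly. If $t\ge t_0$, this range contributes at most $e^{-cn}I(a_0)$. If $t\to0$, Lemma A.4(iii) bounds its contribution by
$$I(a_0)\exp\{-(\kappa-o(1))nt^6-(\theta_*-o_P(1))R\}\le p^{-(1-2\delta)\rho_n}I(a_0).$$
Now $a_0\ge1/(p\sqrt n)$, $s+\log n=o(\rho_n\log p)$ and $\liminf\rho_n>1$. For small $\delta$, both bounds are therefore negligible against (A8). Markov's inequality given $\mathcal F$ completes the proof. ∎

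### A.6. Proof of Theorem 2.1(b)

The hypotheses give $\log p\ge c\sqrt n$, $nt^6=O(\log p)$ and $(t+\epsilon_n)\sqrt{\log n}\to0$. In particular, $n=p^{o(1)}$ and $\max_i\sup_{\mathcal B}|x_{iS}^Tb|=o_P(1)$. By Lemma A.5(ii), uniformly in $\omega$ and $b\in\mathcal B$,
$$\ell_\omega(b)=\ell_0(b)-nK(\omega,t)+o_P(\log p). \tag{A9}$$
Put $I_*=I(1/p)$, $U=p/\|\xi'\|$ and $b_1=\xi_S/\{k(1,t)\|\xi'\|\}$. Then $\mathrm P(\beta\in\mathcal C\mid\mathcal F)=e^{\ell_1(b_1)}$. Given $\xi'$, the density of $b_1$ is $h_{a_1}$ with $a_1\asymp U/p$.

*The mass of the cone.* Take $R$ as in Lemma A.3, and restrict the prior to $\{\xi'\in\mathcal G(R),\ b_1\in\mathcal B\}$. The restriction is invariant under permutations of $\xi'$. Apply Lemma A.3 given $\mathcal F$, with $\eta_i=k(1,t)x_{iS}^Tb_1$. It shows that the restricted mass of $\mathcal C$ is $1+o_P(1)$ times its conditional mean. Lemma A.1, (A1), (A9) and Lemma A.5(iv) then give
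$$\Pi(\mathcal C)\ge e^{-(\theta_*+o(1))R-nK(1,t)}\,p^{-o_P(1)}I_*.$$
Take $\delta$ small and use Lemma A.4(iii). There is then a fixed $r<1$ such that, with high probability,
$$\Pi(\mathcal C)\ge p^{-r}I_*. \tag{A10}$$

*Replacing the likelihood by an indicator.* With high probability, $I(a)\le C(1+pa)^sI_*$ for all $a>0$. For $a\ge1/p$ this follows from (A1). For $a<1/p$, argue one coordinate at a time. Outside $[-1/p,1/p]$ the density ratio is bounded. Inside that interval, which has fixed positive mass at scale $1/p$, the function $\ell_0$ varies by at most $2n/p$.

By Lemma A.5(i), (iv) and (A9), we have $e^{\ell_\omega(b)}\le p^{-2}I_*$ whenever $\|b-\beta_*\|\ge L\epsilon_n/2$. Using (A9) and $K\ge0$ on $\mathcal B$, we conclude that, given $(\alpha,\xi')$, the prior means of $e^{\ell_\omega(b)}$ and $e^{\ell_1(b_1)}$ are at most $p^{o_P(1)}(1+U)^sI_*$.

We now bound $\mathrm E(|q-1_{\mathcal C}|\mid\mathcal F)$ in three cases.

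- If $v\le n^2$, we use the bound $e^{\ell_\omega(b)}+e^{\ell_1(b_1)}$.
- If $v>n^2$ and $b\notin\mathcal B$, then $\|b_1-\beta_*\|\ge L\epsilon_n/2$, because $b=(1+O(1/v))b_1$. The same bound is then at most $2p^{-2}I_*$.
- If $v>n^2$ and $b\in\mathcal B$, write $|q-1_{\mathcal C}|=q+1_{\mathcal C}-2q1_{\mathcal C}$. The conditional means of $q$, $1_{\mathcal C}$ and $q1_{\mathcal C}$ are products over $i$. Corresponding factors differ by $O(1/v)$, since $x_i^T\beta$ has conditional density at most $1/v$, and they are at least $1/3$. This gives the bound $C(n/v)e^{\ell_\omega(b)}$.

As $v=\alpha p/U$, we obtain
$$\mathrm E\Big(\int|q-1_{\mathcal C}|\,d\Pi\Bigm|\mathcal F\Big)\le p^{o_P(1)}I_*\Big[p^{-2}+\mathrm E\Big\{(1+U)^s\min\Big(1,\frac{n^2U}{p\alpha}\Big)\Big\}\Big].$$
We have $\Pi(U>y)\le\mathrm P(|\xi_1|\le p/y)^{p/2}$, which is at most $e^{-cy}$ for $y\le p$. Together with the small-ball bound in Section A.1, this shows that each moment of $U$ is bounded. Also $\mathrm E\alpha^{-r'}<\infty$ for $0<r'<1$. The right side above is therefore at most $p^{-r'+o_P(1)}I_*$. Taking $r'>r$ and using (A10),
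$$\int|q-1_{\mathcal C}|\,d\Pi=o_P\{\Pi(\mathcal C)\}.$$
This proves the total variation statement.

*Consequences.* Since $\mathcal C$ is a cone, the event $\beta\in\mathcal C$ involves only $\xi$. Conditioning on it leaves the law of $\alpha$ unchanged. By (A10) and Lemma A.5(iv), $\Pi(\mathcal C)\ge e^{-n}$ with high probability, while $\Pi(U>n^{3/2})\le e^{-cn^{3/2}}$. So the posterior probability that $U\le n^{3/2}$ and $\alpha\ge n^{-1/2}$ tends to one. On that event $\|\beta\|\ge\alpha p/U\ge p/n^2$. ∎
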